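# Approximating the Longest Hamiltonian Circuit in a Normed Space: Two Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a norm in $\mathbb R^d$, $d\ge2$. For $n$ given points we compute a Hamiltonian circuit whose length is at least $1-\epsilon$ times the largest possible, using $O(n)+2^{O(\epsilon^{-(d-1)/2})}$ operations of a real RAM that can evaluate the norm and take integer parts. For the Euclidean norm and $d\ge3$ we prove that the exponent $(d-1)/2$ cannot be lowered, unless 3-SAT with $\nu$ clauses is solvable in time $2^{O(\nu^{1-\eta})}$ for some $\eta>0$. We also obtain relative error $O(n^{-2/(d+1)})$ in polynomial time for every fixed norm, a bound due to Serdyukov in the Euclidean case. For the Euclidean norm and $d\ge3$ we prove that this exponent is optimal unless P = NP.

**Key words:** Hamiltonian circuit, Maximum Traveling Salesman Problem, approximation scheme, combinatorial rank

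## 1. Introduction

Barvinok [2, Theorem 1.2] proved that, for a fixed norm in $\mathbb R^d$ and a fixed $\epsilon>0$, a longest Hamiltonian circuit through $n$ points can be approximated with relative error $\epsilon$ in polynomial time. Serdyukov obtained approximation schemes independently [15, 17]. In this paper we ask how the running time has to depend on $\epsilon$.

Our algorithms are deterministic. They run on a RAM in which an arithmetic operation, a comparison, or an evaluation of the norm takes one step. We also take integer parts of numbers of magnitude $O(1/\epsilon)$. Without this operation, the term $O(n)$ below becomes $O(n\log(2/\epsilon))$.

**Longest Hamiltonian Circuit Problem.** Given points $P_1,\dots,P_n\in\mathbb R^d$, not necessarily distinct, find a cyclic ordering of them that maximizes the sum of the distances between consecutive points. We denote the maximum by opt.

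**(1.1) Theorem.** *Fix $d\ge2$ and a norm in $\mathbb R^d$. There is an algorithm which, given $n$ points and $0<\epsilon<1$, computes a Hamiltonian circuit of length at least $(1-\epsilon)\,\mathrm{opt}$ in*
$$O(n)+2^{O(\epsilon^{-(d-1)/2})}$$
*operations. The implied constants depend only on $d$ and the norm.*

We recall the closest earlier bounds. In polynomial time, Serdyukov [15] achieves relative error $O(n^{-2/(d+1)})$ for the Euclidean norm. Shenmaier [18] achieves $O(n^{-1/(d+1)})$ for an arbitrary norm, which need not be known to the algorithm. If small instances are solved by dynamic programming, these results give schemes with running time $n^{O(1)}+2^{O(\epsilon^{-c})}$, where $c=(d+1)/2$ and $c=d+1$ respectively. For metrics of doubling dimension $D$, Shenmaier [19] obtains $c=2D+1$. Barvinok, Fekete, Johnson, Tamir, Woeginger and Woodroofe [3] solve the problem exactly in time $O(n^{f-2}\log n)$ when the unit ball is a polytope with $f$ facets. Approximating a general unit ball by a polytope then gives time $n^{O(\epsilon^{-(d-1)/2})}$. Theorem 1.1 improves each of these running times for a fixed norm, including the Euclidean one.

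The second algorithm is a short combination of Serdyukov's methods [16, 17] with polytope approximation.

**(1.2) Theorem.** *Fix $d\ge2$ and a norm in $\mathbb R^d$. A Hamiltonian circuit of length at least $(1-O(n^{-2/(d+1)}))\,\mathrm{opt}$ can be computed in $n^{O(1)}$ operations.*

For the Euclidean norm and $d\geq3$ the problem is NP-hard [3], and it has no fully polynomial approximation scheme unless P = NP (see [19]). We prove lower bounds that match both exponents. Here time is measured on a deterministic Turing machine.

**(1.3) Theorem.** *Fix $d\ge3$, and consider rational points in $\mathbb R^d$ with the Euclidean norm.*

*(a) Suppose that, for some $c<(d-1)/2$, relative error $\epsilon$ can be achieved for every given $\epsilon$ in time $2^{O(\epsilon^{-c})}$ times a polynomial in the input size. Then 3-SAT with $\nu$ clauses is solvable in time $2^{O(\nu^{1-\eta})}$ for some $\eta>0$.*

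*(b) Suppose that, for some $c>2/(d+1)$, relative error $O(n^{-c})$ can be achieved in polynomial time. Then* P = NP.

The conclusion of (a) contradicts the Satisfiability Hypothesis of Stearns and Hunt [21]. That hypothesis is weaker than the Exponential Time Hypothesis and is not affected by the recently announced subexponential algorithms for 3-SAT; see [8]. Part (b) shows that the exponent in Serdyukov's bound of 1987 is optimal for $d\ge3$ unless P = NP. For comparison, the known scheme for the *shortest* Euclidean circuit in [11] has exponent $d-1$, twice that of Theorem 1.1.

The paper is organized as follows. In Section 2 we encode circuits by labelings and show that an optimal one differs at few vertices from the solution of one of a short list of flow problems. In Section 3 we turn this into an algorithm, and in Section 4 we prove Theorems 1.1 and 1.2. In Section 5 we realize any permutation of a grid by a few optimal transportation steps. In Section 6 we use these steps to represent a graph by tangent balls, and the balls by points. In Section 7 we prove Theorem 1.3.

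**(1.4) Notation.** We write $[r]=\{1,\dots,r\}$. The given norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $|\cdot|_1$, $|\cdot|_\infty$ have their usual meanings. The $s$-th coordinate vector is $\mathbf 1_s$. For a matrix $W=(w_{ij})$, the weight of a permutation $g$ is $\sum_i w_{i,g(i)}$, and $c(W)$ is the largest weight of a permutation with a single cycle.

## 2. Preliminaries. Labelings

As in [2], we consider $n\times n$ matrices of *combinatorial rank* at most $r$, given in the form
$$w_{ij}=\max\{h_i^s+v_j^s:\ s\in[r]\}.$$
We assume neither symmetry nor non-negativity.

**(2.1) Definitions.** Each vertex $i$ has two *ends* $i^+$ and $i^-$, with signs $\sigma(i^\pm)=\pm1$. Put $p_{i^+}(s)=h_i^s$ and $p_{i^-}(s)=v_i^s$. A *labeling* is a map $x$ from the ends to $[r]$. Its *profit* and *boundary* are
$$p(x)=\sum_e p_e(x(e)),\qquad \partial x=\sum_e\sigma(e)\mathbf 1_{x(e)}.$$
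Let $\Gamma(x)$ be the directed multigraph on the labels used by $x$ that has one edge $x(i^-)\to x(i^+)$ for each vertex $i$. We call $x$ *balanced* if $\partial x=0$, and *connected* if $\Gamma(x)$ is weakly connected.

The next lemma is the tunnel reformulation of [3].

**(2.2) Lemma.** *Some connected balanced labeling has profit $c(W)$. Conversely, if $x$ is balanced and $\Gamma(x)$ has $q$ components, then a permutation with $q$ cycles and weight at least $p(x)$ can be found in $O(n+r)$ operations.*

*Proof.* Given an optimal circuit $g$, label both $i^+$ and $g(i)^-$ by an index $s$ at which $w_{i,g(i)}$ is attained. The edges of $\Gamma(x)$ then form a closed walk.

Conversely, each component of $\Gamma(x)$ has an Euler circuit. Let $g(i)$ be the vertex whose edge follows the edge of $i$. Then $i^+$ and $g(i)^-$ have the same label $s$, and $w_{i,g(i)}\ge h_i^s+v_{g(i)}^s$. □

Number the ends $1,\dots,2n$. One labeling is *better* than another if it has larger profit, or has the same profit and is lexicographically larger. For $U\subseteq[r]$ and $\beta\in\mathbb Z^r$, let $x_{U,\beta}$ be the best labeling with values in $U$ and boundary $\beta$, if there is one.

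**(2.3) Lemma.** *Let $x$ be the best connected balanced labeling, and let $U$ be its set of values. Let $T$ be a set of $|U|-1$ vertices whose edges form a spanning tree of $\Gamma(x)$, directions being ignored. Then there is $\beta$ with $|\beta|_1\le4r$ such that $x_{U,\beta}$ agrees with $x$ on the ends of all vertices outside $T$.*

*Proof.* For this proof only, add $\eta^e s$ to $p_e(s)$, where $\eta>0$ is sufficiently small. Then distinct labelings have distinct profits, and "better" means "of larger profit".

Let $F$ be the set of ends of the vertices outside $T$. We define a directed multigraph on $U$. For $e\in F$ and $t\in U\setminus\{x(e)\}$, draw an arc of length $p_e(x(e))-p_e(t)$. It goes from $x(e)$ to $t$ if $\sigma(e)=1$, and from $t$ to $x(e)$ otherwise. Giving $e$ the label $t$ lowers the profit by the length of this arc and adds $\mathbf 1_{\rm head}-\mathbf 1_{\rm tail}$ to the boundary.

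The arcs of one end have a common tail or a common head, so a simple directed cycle involves distinct ends. Making all the changes along such a cycle preserves the boundary and the spanning tree, and introduces no label outside $U$. The result is connected and balanced. By the choice of $x$, no cycle has negative length.

Hence there are numbers $y_s$ such that $y_{\rm head}-y_{\rm tail}$ is at most the length of the arc, for every arc. Equivalently, for every $e\in F$ the label $x(e)$ maximizes $p_e(s)+\sigma(e)y_s$ over $s\in U$. Let $z$ agree with $x$ on $F$ and choose a maximizer of the same expression at each remaining end. Then $z$ maximizes $p(z)+\langle y,\partial z\rangle$ among all labelings with values in $U$. Therefore $z=x_{U,\beta}$ for $\beta=\partial z$. Since $z$ differs from $x$ at no more than $2|T|$ ends, $|\beta|_1\le4|T|$. □

There are at most $2^r\binom{5r}{r}\le2^{6r}$ integer vectors $\beta$ with $|\beta|_1\le4r$.

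## 3. Computing a Circuit When the Combinatorial Rank Is Small

The algorithm of [3] enumerates the vertices of the tree and the number of uses of every label. Both enumerations take $n^{\Theta(r)}$ steps. Lemma 2.3 lets us enumerate $\beta$ instead. A related enumeration, of degree sequences of trees, is used for the many-visits problem in [6].

We use two known results. First, a minimum cost flow problem with integer demands has an integer optimal flow and optimal dual potentials that can be found in strongly polynomial time [13]. Second, for $k\le q$ one can construct, in time $2^{O(k)}q^{O(1)}$, a family of maps $[q]\to[k]$ such that every $k$-subset is mapped injectively by one of them [12]. We use these families for color-coding [1].

Two vertices are *twins* if they have the same numbers $h^s$ and $v^s$ for all $s$.

**(3.1) The algorithm.**

**Input:** a partition of the $n$ vertices into $Z$ groups of twins, and the $2r$ numbers $h^s,v^s$ of each group.

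**Output:** a Hamiltonian circuit of weight $c(W)$.

**Algorithm:** Call the ends of one sign in one group a *block*. Number the ends block by block, in the order of the vertices within each block. Perform Steps 1–3 for every nonempty $U\subseteq[r]$ and every integer $\beta$ supported on $U$ with $|\beta|_1\le4r$.

1. Compute $z=x_{U,\beta}$, stored as the number of occurrences of each label in each block. If $z$ does not exist, go to the next pair $(U,\beta)$.
2. Split each group into at most $2r$ intervals on which the pair $(z(i^-),z(i^+))$ is constant. Declare the first $r$ vertices of each interval, or all of them if there are fewer, to be *candidates*.
3. A *repair* gives new pairs of labels in $U$ to $|U|-1$ distinct candidates, so that their new edges form a spanning tree on $U$ and the boundary becomes zero. Find a repair of largest profit, if one exists.

Finally, write out a repaired labeling of largest profit and apply Lemma 2.2.

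**(3.2) Theorem.** *Algorithm 3.1 is correct and can be implemented with $O(n)+Z^{O(1)}2^{O(r)}$ operations.*

*Proof.* Every repaired labeling is connected and balanced. For the pair $(U,\beta)$ of Lemma 2.3, an optimal labeling arises from $z$ by relabeling the vertices of $T$. Vertices of one interval are interchangeable and $|T|<r$, so we may replace $T$ by a set of candidates. This proves correctness.

We now implement Step 1. Permuting labels inside a block preserves profit and boundary, so $z$ is non-increasing on each block. It is therefore determined by the counts, and the intervals of Step 2 can be read off from them.

The counts form a flow in the following network. A positive block sends one unit per end to the labels. A negative block receives one unit per end from the labels. Label $s$ has net demand $\beta_s$. We first maximize the profit. Then we maximize the counts one after another, taking the blocks in order and the labels in decreasing order. After each maximization we delete the arcs of nonzero reduced cost, which restricts the problem to its optimal flows. For labelings that are non-increasing on blocks, this order on the counts is the lexicographic order. Thus $O(Zr)$ flow computations on $O(Z+r)$ nodes produce $z$.

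In Step 3 there are at most $2Zr^2$ candidates. The case $|U|=1$ is trivial. Otherwise we try each coloring of the candidates by $|U|-1$ colors from the family described above. One of them gives distinct colors to the vertices of an optimal repair.

For a fixed coloring, we grow the tree from a fixed label $s_0\in U$. A state is a triple $(S,C,\gamma)$. Here $S\subseteq U$ is the set of labels reached, $C$ is the set of colors used, and $\gamma$ is the change of the boundary so far, so $|\gamma|_1\le4r$. A transition chooses a candidate with an unused color and gives it a new pair of labels, one in $S$ and one in $U\setminus S$, in either order. Its weight is the change of profit.

Repairs with distinct colors correspond to paths from $(\{s_0\},\emptyset,0)$ to $(U,[|U|-1],-\beta)$. The state graph is acyclic and has $2^{O(r)}$ states, so a heaviest path is found in $Z\,2^{O(r)}$ operations.

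There are $2^{O(r)}$ pairs $(U,\beta)$, and only the final labeling is written out in full. The bound follows. □

## 4. Longest Hamiltonian Circuit in a Normed Space

The following lemma is a constructive form of the approximation theorem of Dudley [10] and of Bronshtein and Ivanov [7]. The proof uses their nearest-point construction.

**(4.1) Lemma.** *Fix a norm in $\mathbb R^d$. For $0<\delta<1/2$ one can compute, in $\delta^{-O(1)}$ operations, $r=O(\delta^{-(d-1)/2})$ vectors $b^1,\dots,b^r$ such that*
$$(1-\delta)\|x\|\le\max_s\langle b^s,x\rangle\le(1+\delta)\|x\|\qquad\text{for all }x.$$

*Proof.* Normalizing a fine grid on the boundary of a cube gives a set $X$ of $\delta^{-O(1)}$ vectors of norm one that is a $\delta/2$-net of the unit sphere. Put
$$C=\{b:\ \langle b,u\rangle\le1\text{ for all }u\in X\}.$$
This set contains the dual unit ball. If $b\in C$ has dual norm $\omega$, then $\omega\le1+\omega\delta/2$, so $\omega\le1+\delta$. Hence
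$$\|x\|\le\max_{b\in C}\langle b,x\rangle\le(1+\delta)\|x\|.$$

Take a cube, depending only on the norm, that contains the Euclidean 1-neighborhood of $C$. On its boundary take a grid of $O(\theta^{-(d-1)})$ points with Euclidean covering radius $\theta$. Let $b^1,\dots,b^r$ be the points of $C$ nearest to these grid points. Each is found by trying all sets of at most $d$ tight inequalities.

Let $|x|=1$ and let $b$ maximize $\langle b,x\rangle$ on $C$. The ray from $b$ in direction $x$ meets the boundary of the cube at $a=b+tx$, where $t\ge1$. Choose a grid point $a'$ with $|a-a'|\le\theta$, and let $b'$ be its nearest point in $C$. Then $\langle a'-b',b-b'\rangle\le0$. Consequently,
$$t\langle x,b-b'\rangle=\langle a-b,b-b'\rangle\le\langle a-a',b-b'\rangle-|b-b'|^2\le\theta^2/4.$$
So $\langle b',x\rangle\ge\|x\|-\theta^2/4$. It remains to take for $\theta$ a small constant multiple of $\sqrt\delta$. □

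The matrix $w_{ij}=\max_s\langle b^s,P_i-P_j\rangle$ has combinatorial rank at most $r$, with $h_i^s=\langle b^s,P_i\rangle$ and $v_i^s=-\langle b^s,P_i\rangle$.

**(4.2) Proof of Theorem 1.1.** We may assume that the points are not all equal. Translate and scale them so that $\sum_iP_i=0$ and $\sum_i|P_i|_\infty=n$. The average length of a circuit is
$$\frac1{n-1}\sum_{i,j}\|P_i-P_j\|\ge\sum_i\|P_i\|,$$
so $\mathrm{opt}=\Omega(n)$.

Let $q$ be an integer of order $1/\epsilon$, and put $\delta=1/q$. Let $j_i\ge0$ be the least integer with $|P_i|_\infty\le2^{j_i}$. Since $\sum_i2^{j_i}\le3n$, all the $j_i$ are found by repeated doubling in $O(n)$ operations. Round the coordinates of $P_i$ down to multiples of $\delta2^{j_i}$. The total displacement is $O(\delta n)$, so the length of every circuit changes by $O(\delta)\,\mathrm{opt}$.

A rounded point is specified by $j_i$ and $d$ integers between $-q$ and $q$. Using these as an address, we distribute the points into $Z=O(q^d\log n)$ groups of twins in $O(n+Z)$ operations.

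Apply Algorithm 3.1 to the rounded points, with the weights given by Lemma 4.1. The resulting circuit has length at least $(1-O(\delta))\,\mathrm{opt}$. This is at least $(1-\epsilon)\,\mathrm{opt}$ if $q\epsilon$ is a large enough constant. The number of operations is
$$O(n)+(\log n)^{O(1)}\,2^{O(\epsilon^{-(d-1)/2})}.$$
The inequality $ab\le a^2+b^2$ gives the stated bound. □

For the Euclidean norm one can take $X$ to consist of rational unit vectors, using stereographic projection. With rational input, all numbers then have polynomial size. So Theorem 1.1 gives a scheme of the kind considered in Theorem 1.3(a), with $c=(d-1)/2$.

**(4.3) Proof of Theorem 1.2.** Apply Lemma 4.1 with $\delta$ of order $n^{-2/(d+1)}$. Then $r/n=O(\delta)$. One flow computation finds a balanced labeling of largest profit, and its graph has at most $r$ components. By Lemma 2.2 we get a cover by at most $r$ cycles, of total length at least $(1-2\delta)\,\mathrm{opt}$. Loops and cycles of length two are allowed here.

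We merge the cycles as in [16]. Let $AB$ be a shortest edge of the cover, and let $CD$ be an edge of another cycle. Replacing these two edges by $AC,BD$, or by $AD,BC$, merges the two cycles. By the triangle inequality, the better replacement has total length at least $\|C-D\|$. So a merger loses at most a fraction $1/n$ of the length, and all the mergers together lose at most a fraction $r/n$. □

## 5. Permuting the Points of a Grid

We turn to the lower bounds. Fix $k=d-1\ge2$. Let $N=2^l$ with $l\geq1$, and let $\Lambda=\{0,\dots,N-1\}^k$.

**(5.1) Definitions.** A *placement* is a finite family $x=(x_i)$ of rational points of $\mathbb R^k$ with $|x_i|=O(N)$. It is *separated* if $|x_i-x_j|\ge2/5$ for $i\ne j$. A *table* for two placements $x,x'$ with the same index set is a matrix
$$Q_{ij}=|x_i-x'_j|^2-a_i-b_j,$$
where $a_i,b_j$ are rational numbers of magnitude $O(N^2)$. The pair $(x,x')$ is a *move* if it has a table with $Q_{ii}=0$ and $Q_{ij}\ge1/16$ for $i\ne j$. The implied constants depend only on $k$.

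Thus a move is an optimal transportation plan for the quadratic cost, with dual variables $a_i,b_j$ and a definite margin. We use two simple kinds.

**Short moves.** Suppose that $x$ is separated and $|x_i-x_i'|\le1/10$ for all $i$. The table $Q_{ij}=|x_i-x'_j|^2-|x_j-x'_j|^2$ has zero diagonal, and its other entries are at least $0.09-0.01>1/16$.

**Monotone moves.** Suppose that the $x_i$ are distinct, and that $x'$ is obtained by applying an increasing function to each coordinate. Suppose also that each of these functions $f$ satisfies $(t-u)(f(t)-f(u))\ge1/16$ for any two distinct values $t,u$ of its coordinate. Interpolate $f$ linearly between these values. The expression
$$2\int_u^t\bigl(f(\xi)-f(u)\bigr)\,d\xi$$
equals $(t-f(u))^2$ minus a function of $t$ and a function of $u$, both $O(N^2)$. It vanishes for $t=u$, equals $(t-u)(f(t)-f(u))$ for consecutive values, and grows as $t$ moves away from $u$. Summing over the coordinates gives the required table.

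**(5.2) Lemma.** *Every permutation of $\Lambda$ can be realized by $O(l^2)$ consecutive moves between separated placements. The placements and tables can be computed in time polynomial in $N$.*

*Proof.* We first realize a version of the perfect shuffle (cf. [22]). Choose two coordinates, and write their values as
$$\xi=\beta N/2+\xi',\qquad \zeta=2\zeta'+\gamma,$$
where $\beta,\gamma\in\{0,1\}$ and $0\le\xi',\zeta'<N/2$. The other coordinates will not change, and we omit them from the notation. Put $p=(2\xi',\zeta/2)$ and
$$o_1=(4N,0),\qquad o_2=(4N,4N),\qquad o_3=(0,4N).$$
Consider the four steps
$$(\xi,\zeta)\ \to\ p+\beta o_1\ \to\ p+\beta o_2\ \to\ p+\beta o_3\ \to\ p+(1/2,\ \beta N/2-1/4).$$
In each of these placements the points are at distance at least $1/2$ from one another. The first and last steps are monotone moves.

Each of the two middle steps has the form $p+\beta o\to p+\beta o'$. For it we take
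$$Q_{ij}=|p_i-p_j|^2+2(\beta_i-\beta_j)\bigl(\langle p_i,o'\rangle-\langle p_j,o\rangle\bigr)+(\beta_i-\beta_j)^2\langle o,o'\rangle.$$
The terms involving both $i$ and $j$ add up to $-2\langle p_i+\beta_io,\ p_j+\beta_jo'\rangle$, so this is a table. Its diagonal is zero. If $i\ne j$ and $\beta_i=\beta_j$, then $Q_{ij}\ge1/4$. If $\beta_i\ne\beta_j$, then $Q_{ij}\ge4N^2$, because $\langle o,o'\rangle=16N^2$ while $\langle p_i,o'\rangle$ and $\langle p_j,o\rangle$ lie in $[0,6N^2]$.

After the four steps, two points that differed only in $\gamma$ lie at offsets $(2\gamma-1)(0,1/4)$ from the center $(2\xi'+1/2,\ \zeta'+\beta N/2)$. Move these offsets linearly to $(2\gamma-1)(\pm1/2,0)$, choosing the sign for each pair as we wish. At time $t\in[0,1]$ the two points of a pair are at distance $\sqrt{t^2+(1-t)^2/4}\ge1/\sqrt5$. Points of different pairs stay at distance at least $1/2$. Each point travels less than $0.6$, so six short moves suffice.

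These ten moves form a *round*. It sends $(\xi,\zeta)$ to $(2\xi'+\gamma,\ \zeta'+\beta N/2)$, except that $\gamma$ is flipped in any pairs we choose. List the binary digits of $\xi$ from highest to lowest, followed by those of $\zeta$ from lowest to highest. A round without flips shifts this list cyclically by one place. After $2l$ rounds every digit is back in its place and has served once as $\gamma$. Hence $20l$ moves realize any permutation of $\Lambda$ that changes only one prescribed binary digit.

By the theorem of Beneš [4], every permutation of $\{0,1\}^{kl}$ is a product of $2kl-1$ permutations of this kind. The factors can be found in time polynomial in $2^{kl}$. □

## 6. From Formulas to Points

For a graph $G$, let $\mathrm{dist}(u,v)$ be $0$ if $u=v$, be $1$ if $u$ and $v$ are adjacent, and be $2$ otherwise. This is a metric. We need the following standard consequence of the PCP theorem.

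**(6.1) Lemma.** *There are a constant $0<\alpha\le1$ and a polynomial time algorithm that transforms a 3-CNF formula with $\nu$ clauses into a graph $G$ of bounded degree, without isolated vertices, on $m\le\nu(\log\nu)^{O(1)}$ vertices. If the formula is satisfiable, then $G$ is Hamiltonian. Otherwise every cyclic sequence containing all vertices of $G$ has* dist-*length at least $(1+\alpha)m$.*

*Proof.* Apply the PCP theorem of quasilinear length [9] and the occurrence reduction of [14]. They produce a 3-CNF formula with $\nu(\log\nu)^{O(1)}$ clauses in which each variable occurs boundedly often. It is satisfiable if the original formula is. Otherwise every assignment violates a fixed positive fraction of its clauses.

We now use the textbook reduction [20]. A variable with $t$ occurrences gets a row $a_0,\dots,a_{3t+2}$, with arcs in both directions between neighbors. The rows are arranged cyclically. Between consecutive rows we put a vertex with arcs from both ends of the first row and to both ends of the second. Each clause gets a vertex $K$. If the $j$-th occurrence of the variable is in $K$, we add $a_{3j-1}\to K\to a_{3j}$ for a positive occurrence, and the reversed arcs for a negative one. To obtain $G$, replace each vertex by a path "in, middle, out", and each arc by an edge from "out" to "in". A satisfying assignment gives a Hamiltonian circuit in which the rows of true variables are traversed rightwards.

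For the converse, the triangle inequality lets us consider only cyclic orderings of the vertices of $G$. Call an arc *used* if the ends of its edge are consecutive in the ordering. Call a vertex of the digraph *spoiled* if one of its three copies belongs to a consecutive non-adjacent pair. An unspoiled vertex has exactly one used incoming arc and one used outgoing arc. Two unspoiled vertices do not form a used 2-cycle.

Consider a row with no spoiled vertex. Each of $a_1,a_4,\dots,a_{3t+1}$ is passed either rightwards or leftwards. If the $j$-th occurrence is positive, then $a_{3j-2}$ is passed rightwards exactly when $a_{3j}\to a_{3j-1}$ is unused, and the same holds for $a_{3j+1}$. Moreover, if $a_{3j-1}\to K$ is used, then $a_{3j-2}$ is passed rightwards. Negative occurrences are the mirror image. So the row has a single direction, which we take as the value of its variable.

A clause is then satisfied whenever its vertex and the rows of its variables contain no spoiled vertex. Each consecutive non-adjacent pair affects boundedly many clauses. In the unsatisfiable case there are therefore $\Omega(m)$ such pairs. □

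We represent each vertex of $G$ by a cluster that can be traversed at no cost. This idea is used for squared distances in [5].

**(6.2) The balls.** Let $\Delta\ge2$ be a constant power of two that bounds the degrees of $G$. Let $N\ge\Delta$ be the least power of two with $N^k\ge\Delta m$, so $N=O(m^{1/k})$. Our placements are indexed by the half-edges of $G$. A half-edge is *owned* by its vertex, and the two halves of an edge are *partners*.

Divide $\Lambda$ into segments of $\Delta$ consecutive points in the first coordinate direction, and give each vertex its own segment. Let $x^1$ place the half-edges of a vertex at distinct points of its segment. Let $x^0$ place them all at the center of the segment. The table
$$Q_{ij}=|x_i^0-x_j^1|^2-|x_j^0-x_j^1|^2$$
is zero if $i$ and $j$ have the same owner, and at least $1$ otherwise.

Starting from $x^1$, use Lemma 5.2 to bring every two partners to grid points that differ only in the first coordinate, with values $2u$ and $2u+1$ for some integer $u$. Finish with the monotone move that replaces each odd first coordinate $2u+1$ by $2u+1/8$. We obtain placements $x^0,\dots,x^J$ with $J=O(\log^2m)$. In $x^J$, partners are at distance $1/8$ and all other pairs are at distance at least $1$.

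Let $a_i^t,b_i^t$ be the numbers in the table for $(x^t,x^{t+1})$, and put $a_i^J=0$. Note that $a_i^0=0$. Let $L$ be a large constant integer multiple of $N$. We define balls in $\mathbb R^k\times\mathbb R=\mathbb R^d$:

- for $0\le t\le J$, a red ball $A_i^t$ of radius $\rho=1+a_i^t/(8L^2)$ with center $(x_i^t/L,\ 4t+\rho)$;
- for $0\le t<J$, a blue ball $B_i^t$ of radius $\rho=1+b_i^t/(8L^2)$ with center $(x_i^{t+1}/L,\ 4t+4-\rho)$.

The balls $A_i^0$ with the same owner coincide. We count them as one ball, the *root* of that vertex. By increasing $L/N$, we can make $|\rho-1|$ and $|x_i^t|/L$ smaller than any prescribed constant.

For balls of opposite colors, let $Q$ be the squared distance between the centers minus the square of the sum of the radii. Substitution gives
$$L^2Q(A_i^t,B_j^t)=|x_i^t-x_j^{t+1}|^2-a_i^t-b_j^t,\qquad L^2Q(A_i^{t+1},B_j^t)=|x_i^{t+1}-x_j^{t+1}|^2.$$
For all other red-blue pairs, the heights of the centers differ by more than $5$, so $Q\ge1$. Put $\mu=1/(64L^2)$. We have proved the following.

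1. $Q\ge0$ for every red-blue pair.
2. The paths $A_i^0,B_i^0,A_i^1,\dots,B_i^{J-1},A_i^J$ of the half-edges of $v$ form a tree $T_v$, and $Q=0$ on its edges.
3. For red-blue pairs with different owners, $Q\ge2\mu$, except that $Q(A_i^J,B_j^{J-1})=\mu$ when $i$ and $j$ are partners.

Next we turn balls into points. The substitution is a Lie sphere transformation, but we need only an identity that can be checked directly. Write the center of a ball as $(w,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $\rho$ be its radius, and put $\sigma=1$ for red and $\sigma=-1$ for blue. For a parameter $\lambda>0$ define
$$R=\rho+\sigma w,\qquad R^*=\rho-\sigma w,\qquad X=\frac\lambda R,\qquad Y=\frac1\lambda\Bigl(\frac{|z|^2}{R}-R^*\Bigr),$$
$$P=\sigma\Bigl(\frac zR,\ \frac{X-Y}2\Bigr)\in\mathbb R^d,\qquad \phi=\frac{X+Y}2 .$$
The *deficit* of two such points is $D=\phi+\phi'-|P-P'|$. The length of a Hamiltonian circuit is $2\sum\phi$ minus the sum of the deficits of its edges.

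**(6.3) Lemma.** *For every $0<\theta<1$ there is $0<\theta_0\le1/8$ with the following property. Suppose that $1/\lambda\le\theta_0$, and that $|w|$, $|\rho-1|$ and $|z|/\lambda$ are at most $\theta_0$ for all balls. Then:*

*(a) two balls of the same color have $D\ge\lambda/2$;*

*(b) two balls of opposite colors with $Q\ge0$ have $(1-\theta)Q\le2\lambda D\le(1+\theta)Q$;*

*(c) $\lambda/4\le\phi\le\lambda$ and $\phi\le|P|\le\phi+2/\lambda$, and the first coordinate of $P$ has absolute value at most $|P|/4$.*

*Proof.* As $\theta_0\to0$ we have, uniformly, $R,R^*\to1$, $P/\lambda\to\sigma(0,1/2)$ and $\phi/\lambda\to1/2$. This gives (a). Together with the identity $|P|^2-\phi^2=R^*/R$, it gives (c).

For opposite colors,
$$\begin{aligned}(\phi+\phi')^2-|P-P'|^2&=(X+X')(Y+Y')-\Bigl|\frac zR+\frac{z'}{R'}\Bigr|^2\\&=\frac{|z-z'|^2-(R+R')(R^*+R'^*)}{RR'}=\frac Q{RR'}.\end{aligned}$$
The last equality holds because $(R+R')(R^*+R'^*)=(\rho+\rho')^2-(w-w')^2$. Divide by $\phi+\phi'+|P-P'|$, whose ratio to $2\lambda$ tends to $1$. This gives (b). □

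## 7. Lower Bounds

Put $\theta=\alpha/8$, and choose $L=O(N)$ so that $|w|$ and $|\rho-1|$ are at most $\theta_0/2$. Once $\lambda$ is chosen, we put $\kappa=\mu/(2\lambda)$. Note that
$$(1-\theta)(1+\alpha)-(1+2\theta)\ge\alpha/2.\tag{7.0}$$
Graphs of bounded size can be examined directly, so we assume that $m$ is large.

**(7.1) Proof of Theorem 1.3(a).** Choose an integer $\lambda=O(J)$ for which Lemma 6.3 applies. For each ball $A$, take $2\deg A$ copies of its point, where $\deg A$ is the degree of $A$ in its tree. This gives $n=O(mJ)$ rational points, computable in polynomial time.

*Suppose that the formula is satisfiable.* Orient a Hamiltonian circuit of $G$. We form a multigraph on the balls. Take each tree edge four times. For each edge of the circuit, with half-edge $j$ at its tail and $i$ at its head, add one edge joining $B_j^{J-1}$ to $A_i^J$.

Each tree $T_v$ receives one added edge at a red ball and one at a blue ball. The path in $T_v$ between these two balls has odd length. Change the multiplicities along it to $3,5,3,\dots,3$. The resulting multigraph is connected, and every ball $A$ has degree $4\deg A$. An Euler circuit therefore visits $A$ exactly $2\deg A$ times, and so defines a Hamiltonian circuit on our points. Only the $m$ added edges have nonzero deficit. The total deficit is at most $(1+\theta)m\kappa$.

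*Suppose that the formula is unsatisfiable.* By (6.2) and Lemma 6.3, any two points with owners $u,v$ satisfy
$$D\ge(1-\theta)\,\kappa\,\mathrm{dist}(u,v).\tag{7.1.1}$$
By Lemma 6.1, every Hamiltonian circuit on the points has total deficit at least $(1-\theta)(1+\alpha)m\kappa$.

By (7.0), the two bounds differ by at least $\alpha m\kappa/2$. In the satisfiable case $\mathrm{opt}\le2\sum\phi\le2\lambda n$. Put $\epsilon=\alpha m\kappa/(8\lambda n)$. A circuit with relative error $\epsilon$ loses at most $\alpha m\kappa/4$, so evaluating its length to $O(\log m)$ binary places decides satisfiability. Finally,
$$\epsilon^{-1}=O(N^2J^3)=O\bigl(m^{2/(d-1)}\log^6m\bigr)=\nu^{2/(d-1)}(\log\nu)^{O(1)}.$$
If $c<(d-1)/2$, the assumed algorithm therefore runs in time $2^{O(\nu^{1-\eta})}$ for some $\eta>0$. □

For part (b) we repeat the construction many times. We then add many points near the origin, which increase $n$ but contribute little length.

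**(7.2) Proof of Theorem 1.3(b).** Let $q=m^h$, where $h\ge1$ is a constant integer to be chosen. Fix a vertex $v_0$ of $G$. Translate the system of balls in its first $k$ coordinates so that the root of $v_0$ has center $(0,\dots,0,1)$.

*The frame.* For $u\in\mathbb Z^{d-2}$ and $t\in\mathbb Z$, consider the unit ball with center $(0,2u,2t-1)$. Color it blue if $t$ plus the sum of the coordinates of $u$ is even, and red otherwise. Put $H=2J+4$. The *frame* consists of the following balls:

- the *floors*, with $t\in\{0,H,\dots,(q-1)H\}$ and $u\in\{0,\dots,4q\}^{d-2}$;
- the *spine*, with $u=0$ and $0\le t\le(q-1)H$.

Red-blue pairs in the frame have $Q\ge0$. The frame is connected by tangent pairs, and these have opposite colors.

For every floor $t$ and every $u\in\{4,8,\dots,4q\}^{d-2}$, take a copy of our system translated by $(0,2u,2t)$. There are $M=q^{d-1}$ copies. In each of them the root of $v_0$ is tangent to the blue floor ball beneath it. That floor ball has $Q\ge1/L^2$ with every other root of the copy, because the centers of distinct segments are at distance at least $1$. For every other red-blue pair with one ball in a copy and one ball outside that copy, the centers are at distance more than $5/2$ and the radii sum to at most $9/4$. Hence $Q\ge1$ for these pairs.

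Join a spanning tree of the frame to the trees $T_{v_0}$ of all copies, through the tangencies just described. Keep the other trees as they are. Choose an integer $\lambda=O(qJ)$ for which Lemma 6.3 applies, and again take $2\deg A$ copies of the point of each ball $A$. This gives $O(MmJ)$ *ordinary* points.

*The padding.* Put $\tau=8/\lambda$. Add $q^{d+1}$ points at each of $\tau\mathbf 1_1$ and $-\tau\mathbf 1_1$, and give them $\phi=\tau$. Two padding points have deficit $0$ if they are opposite and $2\tau$ otherwise. For an ordinary point $P$, Lemma 6.3(c) gives
$$|P|-\tau\le|P\pm\tau\mathbf 1_1|\le|P|+\tau/2 .$$
So the deficit between $P$ and a padding point lies between $2/\lambda$ and $2\tau$. In particular it is at least $4\kappa$.

*Suppose that the formula is satisfiable.* Take every tree edge four times, and add and modify edges in each copy as in (7.1). The modified paths are edge-disjoint, since each lies in one tree $T_v$ of one copy. An Euler circuit gives a circuit on the ordinary points with total deficit at most $(1+\theta)Mm\kappa$. Insert all the padding points into one of its edges, as a path alternating between the two locations. This adds at most $4\tau$ to the deficit. Since $L^2=O(m)$ and $M\ge m$, we have $4\tau\le\theta Mm\kappa$ for large $m$. The total deficit is thus at most $(1+2\theta)Mm\kappa$.

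*Suppose that the formula is unsatisfiable.* For each copy, project all the points to the vertices of $G$: points of that copy go to their owners, and all other points go to $v_0$. We claim that the deficit of any two points is at least $(1-\theta)\kappa$ times the sum, over the copies, of the dist-distances between their projections.

For two points of the same copy this is (7.1.1). For any other pair the sum is at most $4$. It is nonzero only if one of the points lies in a copy and has an owner other than $v_0$. In that case the colors agree, or the other point is a padding point, or $Q\ge1/L^2=64\mu$. Each possibility gives $D\ge4\kappa$, and the claim follows.

Applying Lemma 6.1 to each projection, we find that every circuit has total deficit at least $(1-\theta)(1+\alpha)Mm\kappa$.

By (7.0), the two bounds differ by at least
$$\alpha Mm\kappa/2=\Omega\bigl(q^{d-2}m/(N^2J)\bigr).$$
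On the other hand,
$$2\sum\phi=O(\lambda MmJ+q^{d+1}\tau)=O(q^dmJ^2).$$
So a relative error of order $q^{-2}N^{-2}J^{-3}$, with a small enough constant, suffices to decide satisfiability. This quantity is $\Omega(q^{-2}m^{-2})$.

The number $n$ of points is polynomial in $m$ and at least $q^{d+1}$. If $c>2/(d+1)$, choose $h$ with $h\,(c(d+1)-2)\ge3$. Then $n^{-c}\le q^{-2}m^{-3}$. For large $m$, the assumed algorithm therefore decides satisfiability in polynomial time. □

## 8. Remarks

The repeated points in Section 7 are not essential. The gaps are inversely polynomial in $m$, so they survive a small rational perturbation that makes all points distinct.

The instance in (7.1) has only $\nu(\log\nu)^{O(1)}$ points. Hence, under the Satisfiability Hypothesis, a longest Euclidean circuit in $\mathbb R^3$ cannot be found exactly in time $2^{O(n^c)}$ times a polynomial in the input size, for any $c<1$.

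Theorem 1.3 cannot hold for every norm under its stated hypotheses, since the problem is polynomially solvable for each fixed polyhedral norm [3]. We have not proved it for other smooth norms, because Lemma 6.3 rests on an exact quadratic identity. The shuffle of Section 5 needs two coordinates, so our lower bounds say nothing about the plane. We leave open whether the exponent $1/2$ in Theorem 1.1 can be lowered for $d=2$.
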